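# A CHEBYSHEV ALTERNATION THEOREM FOR MINIMAX CONTROL OF STRINGS AND EDGE-LOADED MEMBRANES BETWEEN TWO OBSTACLES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We minimise the largest deviation from a continuous target of the solution of a monotone semilinear elliptic variational inequality with two obstacles. The control domain is any compact metric space, and the cost depends only on the state. The problem is in general nonconvex, even after relaxation. We solve it globally in two geometries: a string under a distributed load, and a simply connected plane membrane loaded on one boundary arc and observed on a disjoint one. If the infimum is positive, it is attained by a bang-bang control with finitely many switches and a matching alternation of the error. Every such control is globally optimal. Moreover, every observed relaxed state is joined to an optimal one by a path on which the cost never increases. For the string, the Pontryagin system with zero obstacle multiplier is sufficient for global optimality. These results rest on an alternation theorem for nonlinear variation diminishing maps, which requires no differentiability. For distributed controls in each dimension $n\ge2$, we show that both the existence theorem and the path property fail.

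## 1. Introduction

The state $y$ of the systems studied here solves the bilateral variational inequality

$$
y\in\mathbf K,\qquad a(y,z-y)\ge\int f(x,y,u)(z-y)\,dm\quad\forall z\in\mathbf K, \tag{1.1}
$$

where $\mathbf K=\{z\in V\mid \varphi\le z\le\psi\}$ and $a$ is the bilinear form of an elliptic operator $A$ on $\Omega\subset\mathbb R^n$. The control $u$ acts on a set $\Gamma$, the state is observed on a set $Q$, and the cost is

$$
J(y)=\max_{x\in Q}|e(x,y(x))|. \tag{1.2}
$$

The basic example is $e(x,y)=y-y_d(x)$. One then seeks the load that brings a string or membrane, confined between two obstacles, uniformly closest to the shape $y_d$.

This design problem motivated the work of Chen [7], which followed the minimax principles of Barron [3] for ordinary differential equations and Yong [20] for elliptic equations. Chen allows the cost to depend on $u$. He proves existence under a Cesari convexity condition and derives a Pontryagin principle with adjoint equation

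$$
A\bar z-f_y\bar z=\bar\lambda L_y+\bar\mu, \tag{1.3}
$$

where $L=|e|$ in our notation. No restriction on the multiplier $\bar\mu$ is stated there, so (1.3) cannot identify an optimal control. Finer necessary conditions are known for related problems; see [17] for state constraints. However, the set of states is generally nonconvex, and one does not expect such conditions to be sufficient. For integral tracking costs, nonlinearity leads to multiple minimisers [8], and the global optimality test of [1] imposes additional inequalities on the multipliers.

We show that, in suitable geometries, the sup norm admits a global theory of Chebyshev type. The closest earlier results concern convex sets: functions with a bounded derivative, and images of bounded functions under sign-regular linear kernels (Sattes, see [18]; Glashoff [12]; Pinkus [18]; Davydov and Pinkus [9]). The classical nonlinear theory [6] treats families with finitely many parameters under Haar-type conditions. Neither covers the solution map of (1.1), which is in general nonlinear, nondifferentiable and noninjective.

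We consider two cases.

* **Case I (distributed control).** $V=H_0^1(\Omega)$, $dm=dx$, $\Gamma=Q=\overline\Omega$ and $\Gamma_0=\partial\Omega$. This is the state equation of [7].
* **Case II (edge control).** $\Omega\subset\mathbb R^2$ is simply connected, and $\Gamma_0,\Gamma,Q$ are pairwise disjoint nondegenerate closed arcs of $\partial\Omega$. Here $V=\{v\in H^1(\Omega)\mid v=0\text{ on }\Gamma_0\}$, and $m$ is area in $\Omega$ plus length on $\partial\Omega$. The load $f$ is independent of $u$ in $\Omega$ and vanishes on $\partial\Omega\setminus\Gamma$.

The following hypotheses are in force throughout.

(H$_1$) $\Omega$ is a bounded $C^{1,1}$ domain, with $\Omega=(0,1)$ if $n=1$. The controls are the measurable maps from $\Gamma$ into a compact metric space $U$.

(H$_2$) $Ay=-\sum D_j(a_{ij}D_iy)$ is symmetric and uniformly elliptic, with $a_{ij}\in C^1(\overline\Omega)$. The obstacles $\varphi\le\psi$ belong to $W^{2,p}(\Omega)$ for all $p<\infty$, and $\varphi\le0\le\psi$ on $\Gamma_0$.

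(H$_3$) $f$ is Borel in $x$, continuous in $(y,u)$, and nonincreasing and uniformly Lipschitz in $y$. The function $f(\cdot,0,\cdot)$ is bounded.

(H$_4$) $e$ is continuous on $Q\times\mathbb R$ and strictly increasing in $y$.

By strong monotonicity, each control determines exactly one state.

PROBLEM (M). Find a control whose state minimises $J$. We denote the infimum by $\bar J$.

Our positive results require one further hypothesis.

(H$_5$) Either Case I holds with $n=1$, or Case II holds.

Under (H$_5$), Theorem 3.1 gives a test for global optimality and a path of nonincreasing cost from any observed relaxed state to an optimal one. When $\bar J>0$, it also gives existence without convexity and an exact dual formula for $\bar J$. For the string, Theorem 4.1 shows that if $\bar J>0$, the Pontryagin system with $\bar\mu=0$ is solvable and all its solutions are globally optimal. For the membrane with $A=-\Delta$, Theorem 4.2 shows that a contact-free local minimiser of positive cost is the unique optimal state. Theorem 5.1 shows that the restriction $n=1$ in Case I cannot be removed.

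## 2. State equation

**2.1. Relaxation and continuous dependence.** Put $f_+=\max_U f$, $f_-=\min_U f$, $b=(f_+-f_-)/2$ and

$$
F(x,y,\theta)=\frac{1+\theta}{2}f_+(x,y)+\frac{1-\theta}{2}f_-(x,y),\qquad|\theta|\le1 .
$$

Then $F$ is nonincreasing and Lipschitz in $y$. Also $\partial_\theta F=b\ge0$, and $b=0$ outside $\Gamma$.

Let $\Theta$ be the closed unit ball of $L^\infty(\Gamma,m)$ with the weak star topology. It is convex, compact and metrisable. For $\theta\in\Theta$, the *relaxed state* $S\theta$ is the solution of (1.1) with $F(x,y,\theta)$ in place of $f(x,y,u)$.

PROPOSITION 2.1. *The map $S:\Theta\to C(\overline\Omega)$ is continuous. Moreover, $y=S\theta$ satisfies*

$$
a(y,v)=\int\big(F(x,y,\theta)+\xi\big)v\,dm\quad\forall v\in V, \tag{2.1}
$$

*where $\xi\ge0$ on $\{y<\psi\}$, $\xi\le0$ on $\{y>\varphi\}$, and $\|\xi\|_{L^p(m)}\le C_p$ for $2\le p<\infty$, uniformly in $\theta$.*

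PROOF. Since $\varphi\le y\le\psi$, the function $h=F(\cdot,y,\theta)$ is uniformly bounded. By Green's formula, $a(\psi,v)=\int h_\psi v\,dm$ on $V$ for some $h_\psi\in L^p(m)$. Let $y_r\in V$ solve

$$
a(y_r,v)=\int(h+\xi_r)v\,dm\quad\forall v\in V,\qquad \xi_r=r(\varphi-y_r)^+-r(y_r-\psi)^+ .
$$

Testing with $\min\{(y_r-\psi)^+,N\}^{p-1}$ and letting $N\to\infty$ gives $\|r(y_r-\psi)^+\|_p\le\|h-h_\psi\|_p$. The lower obstacle is treated in the same way.

Hence $y_r$ is bounded in $V\cap C^\alpha(\overline\Omega)$ for some $\alpha>0$, uniformly in $r$ and $\theta$. In Case I this follows from the $W^{2,p}$-estimate [11]. In Case II it follows from Gröger's $W^{1,q}$-estimate for mixed problems, valid for some $q>2$ [14].

Along a subsequence, $y_r$ converges uniformly and weakly in $V$, and $\xi_r$ converges weakly to some $\xi$. The limit of $y_r$ lies in $\mathbf K$, and $\xi$ has the stated signs relative to it. This limit therefore solves the variational inequality with load $h$, and so equals $y$. This proves (2.1).

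If $\theta_j\to\theta$, a subsequence of $S\theta_j$ converges uniformly and weakly in $V$ to some $y^*$. Then $F(\cdot,S\theta_j,\theta_j)\to F(\cdot,y^*,\theta)$ weakly star. Passing to the limit in the inequality gives $y^*=S\theta$. ∎

LEMMA 2.2. *Every state is a relaxed state. If $|\theta|=1$ a.e., or if $U$ is connected, then $y=S\theta$ is the state of a control $u$ with $f(x,y,u)=F(x,y,\theta)$. The states are uniformly dense in $S(\Theta)$, and $\bar J=\min_\Theta J(S\theta)$.*

PROOF. The first assertion follows from $f_-\le f\le f_+$. In the two cases named, $F(x,y(x),\theta(x))\in f(x,y(x),U)$ a.e., and Filippov's selection lemma [16] supplies $u$. Finally, functions with values $\pm1$ are dense in $\Theta$, and $S$ is continuous. ∎

**2.2. Sign changes of the state.** The next lemma holds in every dimension.

LEMMA 2.3. *Let $w=S\theta'-S\theta$, and let $D$ be a component of $\{x\in\overline\Omega\mid w(x)>0\}$. Then $\theta'>\theta$ on a subset of $D\cap\Gamma$ of positive $m$-measure.*

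PROOF. For $\varepsilon>0$, the set $D\cap\{w\ge\varepsilon\}$ is compact. Thus $(w-\varepsilon)^+\chi_D$ is the product of $(w-\varepsilon)^+$ with a Lipschitz cutoff. Letting $\varepsilon\to0$, we find that $v=w\chi_D\in V$ and $\nabla v=\chi_D\nabla w$.

Write $y=S\theta$ and $y'=S\theta'$. Test their inequalities with $y+v$ and $y'-v$, which belong to $\mathbf K$. Since $F$ is nonincreasing in $y$,

$$
0<a(v,v)\le\int\big[F(x,y',\theta')-F(x,y,\theta)\big]v\,dm\le\int_\Gamma b(x,y)(\theta'-\theta)v\,dm .
$$

The assertion follows. ∎

Under (H$_5$), we identify both $\Gamma$ and $Q$ with $[0,1]$. In Case II we use normalised arc length, running anticlockwise on $\Gamma$ and clockwise on $Q$. We write $\|\cdot\|$ for the sup norm.

A *step control of order $k$* is a function $\eta$ equal to $\sigma_i$ on $(s_{i-1},s_i)$, where $0=s_0<\dots<s_k=1$ and the signs $\sigma_i=\pm1$ alternate. For $g\in C[0,1]$, set

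$$
[g]_\eta=\max_{0\le x_1\le\dots\le x_k\le1}\ \min_{1\le i\le k}\sigma_i\,g(x_i).
$$

If $[g]_\eta>0$, the maximising points are distinct.

DEFINITION 2.4. A map $T:\Theta\to C[0,1]$ is *variation diminishing* if, for all $\theta,\theta'\in\Theta$ and every step control $\eta$,

$$
\eta(\theta'-\theta)\le0\ \text{ a.e.}\quad\Longrightarrow\quad[T\theta'-T\theta]_\eta\le0. \tag{2.2}
$$

This property passes from $T$ to $\theta\mapsto\Phi(\cdot,T\theta(\cdot))$ whenever $\Phi(x,y)$ is continuous and nondecreasing in $y$.

PROPOSITION 2.5. *Let* (H$_5$) *hold. Then $\theta\mapsto S\theta|_Q$ is variation diminishing.*

PROOF. We use the noncrossing argument familiar from linear total positivity; see, for example, [10]. Suppose that $\eta(\theta'-\theta)\le0$, and that $w=S\theta'-S\theta$ satisfies $\sigma_iw(x_i)>0$ at points $x_1<\dots<x_k$.

Let $D_i$ be the component of $\{\sigma_iw>0\}$ containing $x_i$. By Lemma 2.3, there is $t_i\in D_i\cap\Gamma$, different from all the $s_j$, with $\eta(t_i)=-\sigma_i$. Join $x_i$ to $t_i$ by a path in $D_i$. Consecutive paths are disjoint, and this forces $t_i<t_{i+1}$. For $n=1$ this is clear. In Case II the opposite order would make their endpoints interlace on the boundary of the topological disc $\overline\Omega$, so the paths would meet.

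Let $t_i\in(s_{j_i-1},s_{j_i})$. Since $\eta(t_i)=-\sigma_i$, we have $j_1\ge2$ and $j_{i+1}\ge j_i+1$. Hence $j_k\ge k+1$, which is impossible. ∎

## 3. Existence of optimal controls

We call a step control $\eta$ of order $k$ *alternating* if $y=S\eta$ satisfies

$$
e(x_i,y(x_i))=-\sigma_iJ(y),\qquad i=1,\dots,k, \tag{3.1}
$$

at some points $x_1<\dots<x_k$ of $Q$. Thus the intervals of greatest and least load correspond, in order, to points where the state is furthest below and above the target.

THEOREM 3.1. *Let* (H$_1$)–(H$_5$) *hold.*

(i) *If $\eta$ is alternating, then $S\eta$ is an optimal state.*

(ii) *If $\bar J>0$, an alternating step control exists. In particular, Problem* (M) *has an optimal control whose load equals $f_+$ and $f_-$ in turn on finitely many intervals covering $\Gamma$. Moreover,*

$$
\bar J=\max\big\{[-e(\cdot,S\eta)]_\eta\ \big|\ \eta\text{ is a step control}\big\}. \tag{3.2}
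$$

(iii) *Any two elements $y_0,y_1$ of $\mathscr R=\{S\theta|_Q\mid\theta\in\Theta\}$ are joined by a continuous path $(y_t)$ in $\mathscr R$ such that $t\mapsto y_t(x)$ is monotone for each $x\in Q$. If $y_1$ minimises $J$ on $\mathscr R$, then $J(y_t)$ is nonincreasing.*

We deduce this from a result that makes no reference to the state equation.

THEOREM 3.2. *Let $\Theta$ be the closed unit ball of $L^\infty(0,1)$ with the weak star topology. Let $T:\Theta\to C[0,1]$ be continuous and variation diminishing.*

(i) *$[-T\eta]_\eta\le\|T\theta\|$ for every step control $\eta$ and every $\theta\in\Theta$.*

(ii) *If $T$ has no zero, then $[-T\eta]_\eta=\|T\eta\|$ for some step control $\eta$.*

(iii) *The set $T^{-1}(0)$ is connected or empty.*

The idea is to solve a Pontryagin system in which the adjoint of the derivative of $T$, which need not exist, is replaced by the fixed kernel $\exp(sx)$. Only the order of the signs matters, and (2.2) transfers that information back to $T$.

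Let $\mathscr M$ be the closed unit ball of signed measures on $[0,1]$, with the weak star topology, and put $z_\lambda(s)=\int\exp(sx)\,d\lambda(x)$. The first of our two lemmas is a form of the Descartes–Laguerre rule of signs.

LEMMA 3.3. *Let $0\ne g\in C[0,1]$ and $\lambda\in\mathscr M$ satisfy $\int g\,d\lambda=\|g\|$. Then $\eta=\operatorname{sign}z_\lambda$ agrees a.e. on $(0,1)$ with a step control, and $[g]_\eta=\|g\|$.*

PROOF. The measures $\lambda^\pm$ are carried by the disjoint compact sets $\{g=\pm\|g\|\}$. So $\operatorname{supp}\lambda$ splits into finitely many consecutive groups, say $l$, which have alternating signs and are separated by gaps.

The function $z_\lambda$ has at most $l-1$ real zeros. This is clear if $l=1$. Otherwise, take $\tau$ in the first gap. The measure $(x-\tau)\lambda$ has $l-1$ groups, and

$$
\big(\exp(-s\tau)z_\lambda\big)'=\exp(-s\tau)\,z_{(x-\tau)\lambda}.
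$$

The bound follows by Rolle's theorem and induction.

Thus $\eta$ is a step control of order $k\le l$. If $k<l$, there are $k$ consecutive groups with signs $\sigma_1,\dots,\sigma_k$. The same holds if $k=l$. Indeed, $z_\lambda$ then has no real zeros other than $s_1,\dots,s_{k-1}$, and for large $s$ it has the sign of the last group. Choose one point $x_i$ in each of these $k$ groups. ∎

LEMMA 3.4. *Let $\theta_0,\theta_1\in\Theta$, and let $h:\Theta\to[-1,1]$ be continuous. There exist $\theta,\eta\in\Theta$ with*

$$
\theta=h(\theta)^-\theta_0+h(\theta)^+\theta_1+(1-|h(\theta)|)\eta, \tag{3.3}
$$

*such that either $T\theta=0$, or $\eta$ is a step control and $[-T\theta]_\eta=\|T\theta\|$.*

PROOF. Let $\Lambda(\theta)$ be the set of maximisers of $-\int T\theta\,d\lambda$ over $\lambda\in\mathscr M$. Let $N(\lambda)$ be the set of maximisers of $\int_0^1z_\lambda\eta\,ds$ over $\eta\in\Theta$. Both $T$ and $\lambda\mapsto z_\lambda$ are continuous into $C[0,1]$, so the two pairings are jointly continuous. Hence the multifunction

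$$
(\theta,\lambda)\mapsto\Big(h(\theta)^-\theta_0+h(\theta)^+\theta_1+(1-|h(\theta)|)N(\lambda)\Big)\times\Lambda(\theta)
$$

has a closed graph and nonempty convex values in the compact convex set $\Theta\times\mathscr M$. The Kakutani–Fan–Glicksberg theorem [13] gives a fixed point, that is, (3.3) with $\eta\in N(\lambda)$ and $\lambda\in\Lambda(\theta)$. If $T\theta\ne0$, apply Lemma 3.3 to $g=-T\theta$, noting that $\eta=\operatorname{sign}z_\lambda$ wherever $z_\lambda\ne0$. ∎

PROOF OF THEOREM 3.2. (i) Since $\eta(\theta-\eta)\le0$, (2.2) gives

$$
[-T\eta]_\eta\le[T\theta-T\eta]_\eta+\|T\theta\|\le\|T\theta\|.
$$

(ii) Apply Lemma 3.4 with $h=0$.

(iii) We use the device by which Browder's continuation theorem is derived from Brouwer's theorem in [19]. Suppose that $T^{-1}(0)$ is the union of disjoint nonempty compact sets $Z_0$ and $Z_1$. Choose $\theta_j\in Z_j$ and a continuous $h:\Theta\to[-1,1]$ with $h=1$ on $Z_0$ and $h=-1$ on $Z_1$. Take $\theta,\eta$ from Lemma 3.4.

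If $\theta\in Z_0$, then (3.3) gives $\theta=\theta_1\in Z_1$, which is absurd. Likewise $\theta\notin Z_1$. So $T\theta\ne0$, and $\eta$ is a step control. Let $j=1$ if $h(\theta)\ge0$, and $j=0$ otherwise. Then

$$
\eta(\theta_j-\theta)=(1-|h(\theta)|)\,\eta(\theta_j-\eta)\le0 .
$$

As $T\theta_j=0$, (2.2) yields $\|T\theta\|=[-T\theta]_\eta\le0$, a contradiction. ∎

PROOF OF THEOREM 3.1. By Propositions 2.1 and 2.5, Theorem 3.2 applies to $T\theta=e(\cdot,S\theta)$. Together with Lemma 2.2, this gives (i) and (ii).

For (iii), put $\alpha=\min(y_0,y_1)$ and $\beta=\max(y_0,y_1)$. Apply Theorem 3.2 (iii) to

$$
T\theta=(S\theta-\beta)^+-(\alpha-S\theta)^+ .
$$

It follows that $\{y\in\mathscr R\mid\alpha\le y\le\beta\}$ is connected. This set therefore contains an element $y_{1/2}$ at equal $L^1(Q)$-distance from $y_0$ and $y_1$.

Repeat this step, as in Menger's construction of geodesics (compare [2]). We obtain $y_t$ for dyadic $t$, pointwise monotone in $t$, with

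$$
\|y_t-y_s\|_{L^1}=|t-s|\,\|y_1-y_0\|_{L^1}.
$$

On the compact set $\mathscr R$, the $L^1$ and sup metrics are uniformly equivalent. So the family extends to a continuous, pointwise monotone path. By (H$_4$), $J(y_t)\le\max\{J(y_s),J(y_1)\}$ for $s\le t$. This proves the last assertion. ∎

## 4. Necessary and sufficient conditions

A relaxed state $y$ is *contact-free* if $\varphi<y<\psi$ on $\overline\Omega$. A state is a *local minimiser* if it minimises $J$ among the states in some $C(\overline\Omega)$-neighbourhood. By Lemma 2.2, it then also minimises $J$ among nearby relaxed states.

Let $n=1$ and $0\le c\in L^\infty(0,1)$. Consider a control $\bar u$ whose state $\bar y$ has $J(\bar y)>0$. We call $(\bar y,\bar u)$ a *$c$-extremal* if there exist $z\in H_0^1(0,1)$ and a signed measure $\nu$ on $[0,1]$, of total variation one, such that

$$
Az+cz=\nu\ \text{ in }(0,1),\qquad\int e(x,\bar y(x))\,d\nu=J(\bar y), \tag{4.1}
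$$

$$
z(x)f(x,\bar y(x),\bar u(x))=\min_{u\in U}z(x)f(x,\bar y(x),u)\quad\text{a.e.} \tag{4.2}
$$

For differentiable data and $c=-f_y(\cdot,\bar y,\bar u)$, this is the Pontryagin system with adjoint equation (1.3) and $\bar\mu=0$. The measure $\nu$ plays the part of $\bar\lambda L_y$.

THEOREM 4.1. *Let* (H$_1$)–(H$_4$) *hold in Case* I *with $n=1$.*

(i) *A pair which is a $c$-extremal for some $c$ is optimal.*

(ii) *If $\bar J>0$, there is an optimal pair which is a $c$-extremal for every $c$, with $\nu$ finitely supported.*

(iii) *Let $\bar y$ be the state of $\bar u$, and suppose that it is contact-free with $J(\bar y)>0$. Then the following are equivalent: $\bar y$ is a local minimiser; $(\bar y,\bar u)$ is a $c$-extremal for some $c$; $\bar y$ is optimal.*

THEOREM 4.2. *Let* (H$_1$)–(H$_4$) *hold in Case* II *with $A=-\Delta$. A contact-free state $\bar y$ with $J(\bar y)>0$ is a local minimiser if and only if $\bar y=S\eta$ for an alternating step control $\eta$. It is then the only optimal state.*

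Both proofs use a local form of the alternation theorem.

LEMMA 4.3. *Let* (H$_5$) *hold, and let $\bar y=S\bar\theta$ be a contact-free local minimiser with $J(\bar y)>0$. There exist $s\in(0,1)$, a step control $\eta$ of some order $k$, and points $x_1<\dots<x_k$, such that $y=S((1-s)\bar\theta+s\eta)$ is contact-free and*

$$
e(x_i,y(x_i))=-\sigma_iJ(\bar y),\qquad\sigma_i(\bar y-y)(x_i)\ge0 . \tag{4.3}
$$

PROOF. Put $S_s\theta=S((1-s)\bar\theta+s\theta)$. For small $s>0$, every $S_s\theta$ is close to $\bar y$, so it is contact-free and has cost at least $J(\bar y)$. The map $T\theta=e(\cdot,S_s\theta)$ is continuous and variation diminishing, and $\min_\Theta\|T\theta\|=J(\bar y)$. Theorem 3.2 gives the equalities in (4.3). The inequalities follow from (H$_4$). ∎

**4.1. The string.**

PROOF OF THEOREM 4.1. If $F(x,\bar y,\bar\theta)=f(x,\bar y,\bar u)$, then (4.2) is equivalent to

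$$
b(x,\bar y)\,(z\bar\theta+|z|)=0\quad\text{a.e.} \tag{4.4}
$$

(i) Changing $\bar\theta$ where $b(x,\bar y)=0$, we may assume that $z\bar\theta=-|z|$. Suppose that $J(S\theta)<J(\bar y)$, and put $w=\bar y-S\theta$. By (4.1) and (H$_4$), $\pm w>0$ on $\operatorname{supp}\nu^\pm$.

Hence $\operatorname{supp}\nu\subset(0,1)$ is covered by finitely many components $D_1<\dots<D_l$ of $\{w\ne0\}$. If $\epsilon_j$ is the sign of $w$ on $D_j$, then $\epsilon_j\nu\ge0$ there. By Lemma 2.3, $\epsilon_j\bar\theta>-1$ on a subset of $D_j$ of positive measure. So there is $t_j\in D_j$ with

$$
\epsilon_jz(t_j)\le0. \tag{4.5}
$$

Let $\rho$ solve $A\rho+c\rho=0$ with $\rho(0)=1$ and $\rho'(0)=0$. Then $\rho\ge1$, and $\zeta=z/\rho$ satisfies $-(a_{11}\rho^2\zeta')'=\rho\nu$. Put $\tau_0=0$ and $\tau_l=1$, and let $\tau_j$ be the right endpoint of $D_j$ for $0<j<l$. In the variable $\int dx/(a_{11}\rho^2)$, the function $\epsilon_j\zeta$ is concave on $[\tau_{j-1},\tau_j]$, and $\zeta$ is affine near each $\tau_j$.

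We claim that, for each $j$, either $\zeta=0$ on $[0,\tau_j]$ or $\zeta(\tau_j)\zeta'(\tau_j)>0$. This holds for $j=0$. Assume it for $j-1$, and take $\epsilon_j=1$, the other sign being symmetric. There are three possibilities.

* If $\zeta(\tau_{j-1})<0$, then $\zeta'(\tau_{j-1})<0$. By concavity, both quantities are negative at $\tau_j$.
* If $\zeta(\tau_{j-1})\ge0>\zeta(\tau_j)$, then $\zeta'(\tau_j)<0$ by concavity.
* If both end values are nonnegative, then concavity and (4.5) give $\zeta=0$ on $[\tau_{j-1},\tau_j]$. The induction hypothesis extends this to $[0,\tau_j]$.

The claim is proved. Since $\zeta(1)=0$, we obtain $z=0$ and hence $\nu=0$, a contradiction.

(ii) First let $\eta$ be any step control of order $k$, and let $x_1<\dots<x_k$. The Dirichlet inverse $G_c=(A+c)^{-1}$ is variation diminishing, by Proposition 2.5 with $f=u-cy$, $U=[-1,1]$ and distant obstacles. So the convex set

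$$
\big\{\big(\sigma_iG_c(\theta-\eta)(x_i)\big)_{i=1}^k\ \big|\ \theta\in\Theta\big\}
$$

misses the open positive orthant. By separation, there are $\lambda_i\ge0$ with sum one such that $\sum\lambda_i\sigma_iG_c(\theta-\eta)(x_i)\le0$ for all $\theta\in\Theta$. Put

$$
\nu=-\sum_i\lambda_i\sigma_i\delta_{x_i},\qquad z=G_c\nu . \tag{4.6}
$$

Then $\int z(\theta-\eta)\,dx\ge0$ for all $\theta\in\Theta$, that is, $z\eta=-|z|$.

Now take for $\eta$ and $x_i$ the alternating control of Theorem 3.1 and its points (3.1). Then (4.1) and (4.4) hold with $\bar\theta=\eta$. Lemma 2.2 supplies $\bar u$.

(iii) By (i), it suffices to show that a local minimiser is a $c$-extremal for some $c$. Take $s,\eta,y$ and $x_i$ from Lemma 4.3. By (2.1) and (H$_3$), $w=\bar y-y$ satisfies

$$
Aw+cw=s\,b(x,\bar y)(\bar\theta-\eta)
$$

for some bounded $c\ge0$. Construct $\nu$ and $z$ by (4.6) for this $c$. By (4.3),

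$$
0\ge\int w\,d\nu=s\int_0^1b(x,\bar y)(z\bar\theta+|z|)\,dx\ge0 .
$$

Thus (4.4) holds and $w=0$ on $\operatorname{supp}\nu$. The second condition in (4.1) now follows from (4.3). ∎

**4.2. The membrane.** Without contact, Proposition 2.5 has a strict form.

LEMMA 4.4. *In Case* II *with $A=-\Delta$, let $S\theta$ be contact-free and put $w=S\theta'-S\theta$. Suppose that $\eta(\theta'-\theta)\le0$ for a step control $\eta$ of order $k$, and that $\sigma_iw(x_i)\ge0$ at points $x_1<\dots<x_k$ of $Q$. Then $w=0$.*

PROOF. Suppose that $w\not\equiv0$. Near a zero of $w$ in $\Omega\cup Q$, neither relaxed state touches an obstacle. So $\Delta w=cw$ there with $c$ bounded, and the normal derivative of $w$ vanishes on the adjacent boundary. By unique continuation, $w$ vanishes on no open subset of $\Omega$.

If $w(x_i)=0$, map $\Omega$ conformally onto the upper half-plane, sending $x_i$ to $0$. Since $\partial\Omega$ is $C^{1,1}$, this map is a $C^1$ diffeomorphism up to the boundary near $x_i$. Extend $w$ evenly. Near $0$ it is a nontrivial solution of $\Delta w=\tilde cw$ with $\tilde c$ bounded. By the Hartman–Wintner theorem [15], its leading term is a nonzero homogeneous harmonic polynomial. Evenness gives, in polar coordinates,

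$$
w=\gamma r^l\cos l\vartheta+o(r^l),\qquad\gamma\ne0,\quad l\ge1 .
$$

Hence some arc entering $\Omega$ from $x_i$ has $\sigma_iw>0$ at all its points except $x_i$.

Whether or not $w(x_i)=0$, we thus find a component $D_i$ of $\{\sigma_iw>0\}$ such that $D_i\cup\{x_i\}$ is path-connected. Consecutive sets $D_i\cup\{x_i\}$ are disjoint. The proof of Proposition 2.5 now gives a contradiction. ∎

PROOF OF THEOREM 4.2. Sufficiency follows from Theorem 3.1. Conversely, let $\bar y=S\bar\theta$ be a local minimiser, and take $s,\eta,y$ from Lemma 4.3. Lemma 4.4, with $\theta=(1-s)\bar\theta+s\eta$ and $\theta'=\bar\theta$, gives $y=\bar y$.

Subtracting the two equations (2.1), in which $\xi=0$, we get $b(x,\bar y)(\eta-\bar\theta)=0$ on $\Gamma$. Hence $\bar y=S\eta$, and $\eta$ is alternating by (4.3). Any optimal state $S\theta'$ satisfies $\sigma_i(S\theta'-\bar y)(x_i)\ge0$. By Lemma 4.4 with $\theta=\eta$, it equals $\bar y$. ∎

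REMARK 1. Contact can make the cost constant along the first part of a descending path, so a local minimiser with contact need not be global. Take $A=-d^2/dx^2$, $f=u\in[-1,1]$, $\varphi=1-8(x-\frac12)^2$ and $\psi=3$. For constant $u$, the contact set is $[r,1-r]$ with $r=\sqrt{2/(16-u)}$. The point $x_0=0.35$ is interior to this set for $u=-1$ and outside it for $u=1$.

Every state satisfies $(y-\varphi)''\ge15$ where $y>\varphi$, so all states near $S(-1)$ touch $\varphi$ at $x_0$. Let $e=y-y_d$, where $y_d-S(-1)$ is a tent function of height one with its peak at $x_0$. Then $S(-1)$ is a local minimiser of cost one, whereas $J(S1)<1$.

## 5. Distributed controls in higher dimensions

THEOREM 5.1. *Consider Case* I *on the unit ball of $\mathbb R^n$, $n\ge2$, with $A=-\Delta$, $f=u$ and $e=y-y_d$. Each of the following occurs for suitable smooth obstacles and a target $y_d\in\bigcap_{p<\infty}W^{2,p}(\Omega)$ vanishing on $\partial\Omega$.*

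(i) *With $U=\{-1,1\}$, we have $\bar J>0$ and no optimal control exists.*

(ii) *With $U=[-1,1]$, there is a local minimiser $\bar y$ with $J(\bar y)>\bar J$, and every continuous path of states from $\bar y$ to an optimal state contains a state of cost greater than $J(\bar y)$.*

Let $G$ denote the Dirichlet Green operator and its kernel, so that $|Gu|\le1/4$ when $|u|\le1$. A *figure* is a finite union of pairwise disjoint closed cubes in $\Omega$. Since $n\ge2$, its complement in $\Omega$ is connected.

The following lemma was suggested by the use of Runge approximation in [5] to construct uniquely extremal dilatations of nonconstant modulus.

LEMMA 5.2. *Let $D\subset\Omega$ be open with $\Omega\setminus\overline D\ne\emptyset$. Let $E$ be the intersection of a decreasing sequence of figures $E_j\subset D$. Among the measurable functions $g:D\setminus E\to\{-1,1\}$, an $L^1$-dense set has the following property. If $v\in L^\infty(\Omega)$ satisfies*

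$$
v=0\ \text{ outside }D,\qquad Gv=0\ \text{ in }\Omega\setminus\overline D,\qquad gv\le0\ \text{ in }D\setminus E,
$$

*then $v$ and $Gv$ vanish in $\Omega\setminus E$.*

PROOF. Let $Z$ be the span of the functions $G(\cdot,x)$ with $x\in\Omega\setminus\overline D$. If a measure $\mu$ on a figure in $D$ annihilates $Z$, then $G\mu$ vanishes outside the figure, by analyticity. Testing $-\Delta G\mu=\mu$ with cutoffs shows that each cube has $\mu$-mass zero. By the Hahn–Banach theorem, every function that is constant on each cube is therefore a uniform limit, on the figure, of elements of $Z$.

The functions $g$ form a complete metric space for the $L^1$ distance. In this space, the set

$$
O_\delta=\Big\{g\ \Big|\ \int_E|z|+\int_{D\setminus E}(1-gz)^+<\delta\ \text{ for some }z\in Z\Big\}
$$

is open. We show that it is dense.

Given $g$ and $\varepsilon>0$, choose $j$ with $|E_j\setminus E|<\varepsilon$. Choose a figure $P\subset D\setminus E_j$ and a function $h=\pm1$, constant on each of its cubes, such that $\{x\in P\mid h=g\}$ fills $D\setminus E_j$ up to measure $\varepsilon$. Take $z\in Z$ with $|z|<\varepsilon$ on $E_j$ and $|z-2h|<1$ on $P$. Put $\tilde g=\operatorname{sign}z$, with $\operatorname{sign}0=1$. Then $\tilde g$ differs from $g$ on a set of measure at most $2\varepsilon$. It belongs to $O_\delta$ as soon as $(|E|+2)\varepsilon<\delta$.

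By Baire's theorem, $\bigcap_kO_{1/k}$ is dense. Let $g$ belong to this set and let $v$ be as stated. We have $\int zv=0$ for all $z\in Z$, and $v=-g|v|$ on $D\setminus E$. For every $\delta>0$, a suitable $z$ therefore gives

$$
\int_{D\setminus E}|v|=\int_{D\setminus E}(1-gz)|v|+\int_Ezv\le\delta\|v\|_{L^\infty}.
$$

Hence $v=0$ outside $E$. So $Gv$ is harmonic in the connected set $\Omega\setminus E$ and vanishes on an open part of it. ∎

PROOF OF THEOREM 5.1 (i). Take $\varphi=-1$ and $\psi=1$, so that $S=G$. Let $D=\{|x|<1/3\}$, and let $E\subset D$ be the $n$th power of a symmetric Cantor set of positive length. Take $g$ from Lemma 5.2. Define $\bar\theta=g$ on $D\setminus E$, $\bar\theta=0$ on $E$, and $\bar\theta=1$ outside $D$.

Choose $\chi\in C_c^\infty(\Omega)$ with $|\chi|\le1$, $\chi=-1$ on $|x|=1/3$, and $\chi=1$ on $|x|=2/3$. Put $y_d=G\bar\theta+\chi$, so that $J(G\bar\theta)=1$.

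Suppose that $\theta\in\Theta$ and $J(G\theta)\le1$. Then $w=G(\theta-\bar\theta)$ is nonpositive on $|x|=1/3$, nonnegative on $|x|=2/3$, and zero on $|x|=1$. It is subharmonic in $\Omega\setminus\overline D$, so it vanishes there by the strong maximum principle. Lemma 5.2 gives $w=0$ outside $E$. Since $E$ is nowhere dense, $w=0$ everywhere and $\theta=\bar\theta$.

By Lemma 2.2, $\bar J=1$. As $\bar\theta=0$ on a set of positive measure, no control with values $\pm1$ attains this value. ∎

PROOF OF THEOREM 5.1 (ii). *Step 1: the obstacles.* Let $D=\Omega\cap\{x_1>0\}$ and $H=\Omega\cap\{x_1=0\}$. In this proof a prime denotes reflection in $H$.

Fix distinct points $x_B,x_C\in D$ and put $\gamma=G(x_B,x_C)-G(x_B,x_C')>0$. Let $B,C\subset D$ be disjoint closed cubes centred at these points. Put $E=B\cup C$ and $\kappa=\gamma|C|$. Take $g$ from Lemma 5.2 and extend it evenly. We can arrange that $\kappa<1$ and

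$$
|Gu-\gamma t|<\kappa/2\quad\text{on }B \tag{5.1}
$$

whenever $|u|\le1$, $u=g$ outside $E\cup E'$, and $\int_Cu=-\int_{C'}u=t$.

Indeed, the contribution of $C\cup C'$ to $Gu$ differs from $\gamma t$ by less than $\kappa/6$ if both cubes are small. With $C$ fixed, shrink $B$ until the contribution of $B\cup B'$ is less than $\kappa/6$ in absolute value. Finally, choose $g$ so close to $0$ in the weak star topology that its contribution obeys the same bound.

Let $\psi=1$. Let $\varphi$ be smooth and even, with $\varphi\le-\kappa/2$, $\varphi(x_B)=-\kappa/2$, and $\varphi=-1$ outside $B\cup B'$. By Lemma 2.3, every state satisfies $y\le S1=G1<\psi$. Hence

$$
y=G(u+\xi)\ge Gu,
$$

where $\xi\ge0$ vanishes outside $B\cup B'$. The functional $t(y)=-\int_C\Delta y=\int_Cu$ is continuous on the compact set $\mathscr R$ of states.

Let $u_0=g$ outside $E\cup E'$, $u_0=-1$ on $C$, and $u_0=1$ on $C'\cup B\cup B'$. Denote its state by $y_0$ and its reaction by $\xi_0$. By (5.1), $Gu_0(x_B)<\varphi(x_B)$, so $\xi_0\ne0$. The reflection $y_1=y_0'$ is also a state, and $t(y_1)=-t(y_0)=|C|$.

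*Step 2: states that agree with $y_0$ on $H$.* We claim that every such state $y=G(u+\xi)$ has $t(y)\ne0$, and that

$$
y>-\kappa/2\ \text{ on }B\ \text{ if }t(y)\ge0,\qquad y>-\kappa/2\ \text{ on }B'\ \text{ if }t(y)\le0. \tag{5.2}
$$

The function $q=(y-y_0)+(y-y_0)'$ vanishes on $H$ together with its gradient. So $q\chi_D=Gv$ with $v=-\chi_D\Delta q$. This $v$ is bounded, because $\xi=-\Delta\varphi-u$ a.e. on the contact set, and similarly for $\xi_0$. On $D\setminus E$ we have $gv=g(u+u')-2\le0$.

Lemma 5.2 gives $u=g$ outside $E\cup E'$ and $q=0$ in $D\setminus E$. Consequently $\int_Cv=\int_Bv=0$, that is,

$$
\int_{C\cup C'}u=0,\qquad\int\xi=\int\xi_0+\int_{B\cup B'}(1-u)>0 .
$$

Applying (5.1) to $u$ and $u'$ proves (5.2). If $t(y)=0$, then (5.2) excludes contact, which contradicts $\xi\ne0$. The claim is proved.

In particular, $y_0$ touches $\varphi$ at some $x_*\in B$, and $w=y_1-y_0$ is positive at $x_*$. The function $w$ is odd and $|w|\le1/2$. Since $u_0'\ge u_0$ in $D$, Lemma 2.3 gives $w\ge0$ there. Moreover, $w$ is harmonic in the connected set $D\setminus E$. It does not vanish identically there, because $\int_C\Delta w\ne0$. Therefore the open set $W=D\cap\{w>0\}$ contains $D\setminus E$ and $x_*$.

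*Step 3: the target.* Choose $\chi_j\in C_c^\infty(W)$ with $0\le\chi_j\le1$, such that at each point of $W$ we have $\chi_j=1$ for all large $j$. Extend $\chi_j$ oddly. For $0\le s\le1$, let $J_{j,s}$ be the cost associated with the target $y_0+sw-\chi_j$.

If $J_{j,s}(y)\le1$, then $\pm(y-y_0-sw)\le0$ on $\{\chi_j=\pm1\}$. Let $(y,s)$ be a limit of such pairs as $j\to\infty$. Then $y\le y_0+sw$ on $W$ and $y\ge y_0+sw$ on $W'$. Hence $y=y_0$ on $H$, and $t(y)\ne0$ by Step 2. If also $s=0$, then $y(x_*)\le y_0(x_*)\le-\kappa/2$, so $t(y)<0$ by (5.2).

By compactness, we can thus fix $j$ such that

$$
J_{j,s}>1\ \text{ on }\{t=0\}\ \text{ for all }s\in[0,1],\qquad J_{j,0}>1\ \text{ on }\{t\ge0\}. \tag{5.3}
$$

The function $\omega(s)=\min\{J_{j,s}(y)\mid y\in\mathscr R,\ t(y)\ge0\}$ is continuous. It satisfies $\omega(0)>1$ and $\omega(1)\le J_{j,1}(y_1)=1$. Choose $s\in(0,1]$ with $\omega(s)=1$, put $J=J_{j,s}$, and let $\bar y$ attain this minimum.

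By (5.3), $t(\bar y)>0$, so $\bar y$ is a local minimiser. Since $w>0$ on $W$,

$$
\bar J\le J(y_0)=\|\chi_j-sw\|<1=J(\bar y).
$$

Every optimal state therefore has $t<0$. A path from $\bar y$ to such a state meets $\{t=0\}$, where $J>1$ by (5.3). ∎

REMARK 2. Planarity enters Theorem 3.1 only through Proposition 2.5. In the terminology of geometric approximation theory [2, 4], part (iii) of that theorem says that $\mathscr R$ is monotone path-connected. Theorem 5.1 (ii) shows that this can fail when a membrane is loaded and observed over its whole area.

## References

[1] A. Ahmad Ali, K. Deckelnick and M. Hinze, "Global minima for optimal control of the obstacle problem", arXiv:1810.08556.

[2] A. R. Alimov, "Monotone path-connectedness and solarity of Menger-connected sets", arXiv:1312.4338.

[3] E. N. Barron, "The Pontryagin maximum principle for minimax problems of optimal control", *Nonlinear Anal.* **15** (1990) 1155–1165.

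[4] A. R. Alimov and I. G. Tsar'kov, "Connectedness and solarity in problems of best and near-best approximation", *Uspekhi Mat. Nauk* **71** (2016), no. 1, 3–84.

[5] V. Božin, N. Lakic, V. Marković and M. Mateljević, "Unique extremality", *J. Anal. Math.* **75** (1998) 299–338.

[6] D. Braess, *Nonlinear approximation theory* (Springer, Berlin, 1986).

[7] Q. Chen, "Minimax control of an elliptic variational bilateral problem", *ANZIAM J.* **44** (2003) 539–559.

[8] C. Christof and D. Hafemeyer, "On the nonuniqueness and instability of solutions of tracking-type optimal control problems", arXiv:2007.08250.

[9] O. Davydov and A. Pinkus, "Best approximation and cyclic variation diminishing kernels", *J. Approx. Theory* **89** (1997) 380–423.

[10] S. Fomin, "Loop-erased walks and total positivity", *Trans. Amer. Math. Soc.* **353** (2001) 3563–3583.

[11] D. Gilbarg and N. S. Trudinger, *Elliptic partial differential equations of second order*, 2nd ed. (Springer, Berlin, 1983).

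[12] K. Glashoff, "Restricted approximation by strongly sign-regular kernels: the finite bang-bang principle", *J. Approx. Theory* **29** (1980) 212–217.

[13] I. L. Glicksberg, "A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points", *Proc. Amer. Math. Soc.* **3** (1952) 170–174.

[14] K. Gröger, "A $W^{1,p}$-estimate for solutions to mixed boundary value problems for second order elliptic differential equations", *Math. Ann.* **283** (1989) 679–687.

[15] P. Hartman and A. Wintner, "On the local behavior of solutions of non-parabolic partial differential equations", *Amer. J. Math.* **75** (1953) 449–476.

[16] X. Li and J. Yong, *Optimal control theory for infinite dimensional systems* (Birkhäuser, Boston, 1995).

[17] I. Neitzel and G. Wachsmuth, "First-order conditions for the optimal control of the obstacle problem with state constraints", arXiv:2012.15324.

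[18] A. Pinkus, "Best approximations by smooth functions", *J. Approx. Theory* **33** (1981) 147–178.

[19] E. Solan and O. N. Solan, "Browder's theorem through Brouwer's fixed point theorem", *Amer. Math. Monthly* **130** (2023) 370–374.

[20] J. Yong, "A minimax control problem for second order elliptic partial differential equations", *Kodai Math. J.* **16** (1993) 468–486.
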